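\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,parskip}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\proj}[1]{\ket{#1}\bra{#1}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Pp}{\mathcal{P}}
\newcommand{\Vv}{\mathcal{V}}
\newcommand{\Rec}{\mathcal{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\VC}{\mathsf{VC}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dep}{depth}

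\begin{document}
\title{Quantum Boosting with Malicious Noise:\\ A Square Root in the Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\A$ be a weak learner that achieves bias $\gamma$ from $Q$ clean examples. Can we boost $\A$ when the device supplying the examples fails with probability $\eta$, and then outputs whatever an adversary chooses? The standard remedy is to retry until a whole sample happens to be clean. For final error $\eps$ this takes about $\exp(\eta Q/\eps)$ attempts.

We show that quantum examples allow a much smaller exponent. Given a circuit for $\A$ and a noise rate $\eta\le\gamma\sqrt\eps/300$, an error-free quantum booster reaches error $\eps$ from polynomially many noisy quantum examples, in time $\exp(O(\eta\sqrt{Q/\eps}))$ times a polynomial. We prove that this exponent is optimal for black-box boosters. We also prove that with classical examples and $\eta\le\eps$, a black-box booster needs time $\exp(\Omega(\eta Q/\eps))$, even on a quantum computer. In particular, for constant error and a small constant noise rate, every concept class $\Cc$ with an efficient consistency algorithm is learnable under all distributions in time $2^{O(\sqrt{\VC(\Cc)})}\poly(n)$, whereas black-box methods with classical examples need $2^{\Omega(\VC(\Cc))}$.

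The main tool is an efficient channel that takes $N$ copies of an unknown pure state, of which an unknown set of $B$ have been replaced by an arbitrary joint state, and outputs $N-B$ clean copies with probability at least $e^{-6\sqrt B}$.
\end{abstract}

\section{Introduction}

Arunachalam and Maity~\cite{AM20} introduced quantum boosting with two aims. One was to obtain accurate learners from noisy quantum devices. The other was to find a quantum advantage that applies to \emph{every} weakly learnable class, which they expressed as a square-root dependence on the $\VC$ dimension. Their running time was improved by Izdebski and de Wolf~\cite{IdW23} and by Abbas, Chen, Nguyen and de Wolf~\cite{ACNW25}. These speedups are polynomial.

In all three works, noise matters only because it makes the bias of the weak learner small. The examples handed to the weak learner must be almost perfect. This is a real restriction, since a weak learner promises nothing on other inputs: a single wrong equation ruins Gaussian elimination. For this reason, the analysis in~\cite{AM20} keeps the infidelity of each example below $1/Q$, where $Q$ is the number of examples that the weak learner consumes. But a noisy device will also fail while it is preparing examples. This leads to the question that we study.

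\begin{quote}
A constant fraction of our quantum examples are faulty. We know neither which ones, nor what they contain. What does it cost to boost a weak learner that works only on clean examples?
\end{quote}

We determine the answer for black-box boosters, up to a constant in the exponent. It turns out that this setting has a superpolynomial quantum advantage, and that a square root of the $\VC$ dimension appears in the exponent of the running time.

\subsection{Boosting with malicious noise}

Let $\Cc$ be a class of concepts $c:\{0,1\}^n\to\{-1,1\}$. A \emph{quantum example}~\cite{BJ99} for a concept $c$ and a distribution $\D$ is the state
\[
\ket{\psi_{c,\D}}=\sum_x\sqrt{\D(x)}\,\ket{x,c(x)} .
\]
A $\gamma$-weak learner takes $Q$ examples and, for every $c\in\Cc$ and every $\D$, finds a hypothesis that agrees with $c$ with probability at least $1/2+\gamma$ under $\D$. A booster~\cite{Sch90,FS97} uses the weak learner to find a hypothesis of error at most $\eps$.

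In Valiant's \emph{malicious noise} model~\cite{Val85}, each example is independently replaced, with probability $\eta$, by one that an adversary chooses. We apply the same definition to quantum examples. The adversary may now supply any quantum state, and may entangle the faulty examples with one another. This covers every stochastic fault model for the preparation circuit in which the runs are independently fault-free with probability $1-\eta$. No description of the faults is needed.

\paragraph{The classical approach.}
Kearns and Li~\cite{KL93} make an arbitrary learner tolerate such noise by running it many times and testing the results, in the hope that one run sees no faulty example. A round of boosting by filtering consumes $W=O(Q/\eps)$ examples, which are all clean with probability $(1-\eta)^W$. So the number of attempts is exponential in $\eta Q/\eps$. Amplitude amplification only halves this exponent.

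\subsection{Our results}

Our main result is a booster with a smaller exponent.

\begin{theorem}[Informal version of Theorem~\ref{thm:boost}]\label{thm:i1}
Let $\A$ be a $\gamma$-weak quantum learner, given as a circuit of complexity $R$, that uses $Q$ examples. If $\eta\le\gamma\sqrt\eps/300$, then $\A$ can be boosted to error $\eps$, from quantum examples with malicious noise rate $\eta$, in time
\[
\exp\Big(O\big(\eta\sqrt{Q/\eps}\,\big)\Big)\cdot\poly(R,1/\gamma,1/\eps).
\]
The numbers of examples and qubits used are $\poly(R,1/\gamma,1/\eps)$.
\end{theorem}

The weak learner may be classical, and it need not tolerate any noise. The exponent is optimal, and quantum examples are needed to attain it.

\begin{theorem}[Informal version of Theorem~\ref{thm:lower}]\label{thm:i2}
Let $\eps,\gamma\le1/4$. Consider quantum boosters that use the weak learner as a black box, possibly in superposition. In the worst case such a booster needs time
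\begin{itemize}
\item $\exp(\Omega(\eta\sqrt{Q/\eps}))$ with quantum examples, for every $\eta\le\sqrt\eps$;
\item $\exp(\Omega(\eta Q/\eps))$ with classical examples, for every $\eta\le\eps$.
\end{itemize}
\end{theorem}

For constant $\gamma$ and $\eps$ and a small constant $\eta$, the cost is therefore $2^{\Theta(\sqrt Q)}$ with quantum examples and $2^{\Omega(Q)}$ with classical ones. The gap comes from a statement about arbitrary pure states.

\begin{theorem}[Informal version of Theorem~\ref{thm:recovery}]\label{thm:i3}
We are given $N$ registers. Some unknown $N-B$ of them hold an unknown state $\ket\psi$, and the others hold an arbitrary joint state.
\begin{enumerate}
\item There is a polynomial-time channel whose output is a mixture in which $\ket\psi^{\otimes(N-B)}$ has weight at least $e^{-6\sqrt B}$.
\item Let $\eta<1$, $B\le\eta N$ and $N\ge 2W/(1-\eta)$. Any circuit that finds a checkable answer from $\ket\psi^{\otimes W}$ can be made to find one from these $N$ registers, with constant probability, at the cost of $\exp(O(1+\eta\sqrt{W/(1-\eta)}))$ coherent calls to the circuit.
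\end{enumerate}
\end{theorem}

By comparison, guessing the positions of the faults succeeds with probability $1/\binom NB$.

\paragraph{Applications.}
If a concept consistent with a given sample can be found in polynomial time, then $\Cc$ has a $1/4$-weak learner with $Q=O(\VC(\Cc))$~\cite{BEHW89}. Theorem~\ref{thm:i1} then learns $\Cc$ under every distribution, for all $\eta\le\sqrt\eps/1200$, in time
\[
\exp\Big(O\big(\eta\sqrt{\VC(\Cc)/\eps}\,\big)\Big)\cdot\poly(n,1/\eps)\;\le\;2^{O(\sqrt{\VC(\Cc)})}\cdot\poly(n,1/\eps).
\]
For example, parities and halfspaces on $\{0,1\}^n$ are learnable to constant error, under arbitrary distributions and with a small constant rate of malicious noise, in time $2^{O(\sqrt n)}$ from polynomially many quantum examples. The classical version of the parity problem contains learning parity with noise. For that problem the standard bounds are $2^{O(n/\log n)}$~\cite{BKW03} and, with polynomially many examples, $2^{O(n/\log\log n)}$~\cite{Lyu05}.

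Theorem~\ref{thm:i3} also applies to learners that work only under one distribution. If clean \emph{classical} examples are available to check the hypothesis, then any fraction $\eta<1$ of the quantum examples may be faulty.

\paragraph{What the model assumes.}
The booster is an error-free quantum computer, it knows the bound $\eta$, and it can run the weak learner forwards and backwards. The examples that are not faulty are exact. A systematic coherent error on \emph{every} example is a different kind of noise, and our theorems do not cover it.

\subsection{Proof sketch}

\subsubsection{Why is purification not enough?}

Suppose for intuition that the examples are independent copies of $\rho=(1-\eta)\proj\psi+\eta\sigma$. State purification~\cite{CEM99,LFISC24} turns many copies of $\rho$ into its top eigenvector. There are three obstacles to using it here.

\begin{enumerate}
\item \textbf{The top eigenvector is the wrong state.} Its infidelity with $\ket\psi$ can be of order $\eta^2$, however many copies we use. This is known as the coherent mismatch, or noise floor~\cite{Koc21,HMO21}. For constant $\eta$, a constant fraction of the labels can still be wrong.
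\item \textbf{The faults need not be independent.} For an adaptive, entangling adversary there is no single state $\rho$ whose spectrum we could analyze.
\item \textbf{Attempts consume examples.} A procedure with success probability $2^{-\sqrt Q}$ appears to need $2^{\sqrt Q}$ examples.
\end{enumerate}

\subsubsection{Quantum boosting algorithm}

The clean registers have one feature that does not depend on $\ket\psi$: their state is invariant under permutations. We exploit this through the representation theory of the symmetric group. Order the registers so that the $B$ faulty ones come first. Each successive register adds one box to a Young diagram. By symmetry, the boxes of the clean registers lie in distinct columns. So a clean box in row $i$ lies below $i-1$ faulty boxes, and no faulty box is counted twice. If $k_i$ clean boxes lie in row $i$, then
\[
\sum_i(i-1)k_i\le B .
\]
The sequences $k$ satisfying this correspond to partitions of integers up to $B$, and there are only $e^{O(\sqrt B)}$ of those~\cite{HR18}. Our algorithm \emph{guesses $k$ in place of the positions of the faults}. It then rearranges the state so that the boxes described by $k$ belong to the output registers. A short operator inequality shows that this works for every joint state of the faulty registers.

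To get the right dependence on $\eta$, we extract only the last $W$ clean boxes. We compute their distribution and show that the sum above is then $O(\eta^2W)$ on average, for $\eta\le1/2$. Because the guarantee is an operator inequality, it also allows amplitude amplification on a single batch of examples. We run this search in each round of a standard smooth booster.

For the lower bound, the adversary hides the difference between $\ket\psi$ and the top eigenvector in an $r$-dimensional eigenspace of $\rho$. Roughly, the booster must either guess the hidden direction, at cost $2^r$, or accept a residual noise rate $\eta^2/r$, at cost $\exp(\eta^2Q/(r\eps))$. The two costs meet at $r=\eta\sqrt{Q/\eps}$.

\paragraph{Related works.}
The fastest published quantum booster for clean data takes time $\widetilde O(R/(\sqrt\eps\gamma^4))$~\cite{ACNW25}. Lukianenko et al.~\cite{LPKD26} compare the boosting of noisy circuits with error mitigation; their training labels are clean. Classically, Servedio's SmoothBoost~\cite{Ser03} handles malicious noise when the weak learner is itself noise tolerant. Quantum examples are known to help against \emph{random} noise for specific classes under the uniform distribution~\cite{BJ99,CSS15,GKZ19}. Aliakbarpour et al.~\cite{ABCL25} study state learning when an adversary corrupts measurement outcomes.

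The closest technical work is on purification. Li et al.~\cite{LFISC24} measure a Young diagram, reset the tableau and output one register. Li, Theil, Harrow and Chuang~\cite{LTHC26} extend this to several outputs and to other eigenvectors; see also~\cite{SSW26}. Our channel has the same form, and we use the circuit of~\cite{LFISC24}. Those protocols remove boxes by a fixed rule and aim at an eigenvector of an i.i.d.\ input. What is new here is the random choice of boxes, and the proof that it recovers the clean state itself against arbitrary faults. The fact that $\eta$ may be as large as $\sqrt\eps$ reflects the known quadratic size of the coherent mismatch~\cite{Koc21}; our contribution concerns the running time.

We also borrow the amplification technique of Marriott and Watrous~\cite{MW05}, in a form similar to~\cite{HLM17}, and the weights of MadaBoost~\cite{DW00}. The lower bound uses ideas from Zhandry's compressed oracles~\cite{Zha19} and from the pseudorandomness of subset states~\cite{GB23,JMW23}.

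\paragraph{Organization.}
Section~\ref{sec:prelim} gives the definitions and the known results that we need. Section~\ref{sec:recovery} shows how to recover clean examples. Section~\ref{sec:boost} presents the booster, and Section~\ref{sec:lower} proves the lower bounds.

\section{Preliminaries}\label{sec:prelim}

We write $\psi$ for $\proj\psi$, and $A\succeq A'$ when $A-A'$ is positive semidefinite. The adjoint of a channel $\Rec$ is $\Rec^\dagger$.

\subsection{Learning definitions}

\begin{definition}[Weak learner]
A \emph{$\gamma$-weak learner for $\Cc$ with $Q$ examples and complexity $R$} is a quantum circuit $\A$ with the following property. For every $c\in\Cc$ and every $\D$, on input $\ket{\psi_{c,\D}}^{\otimes Q}$ it outputs, with probability at least $2/3$, the name of a function $h:\{0,1\}^n\to\{-1,1\}$ such that $\Pr_{x\sim\D}[h(x)=c(x)]\ge1/2+\gamma$. Here $R$ is an upper bound on $n$, on $Q$, on the size of $\A$, on the length of a name, and on the time needed to compute $h(x)$ from the name of $h$.
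\end{definition}

\begin{definition}[Malicious noise]
In a \emph{quantum example oracle with malicious noise rate $\eta$}, each call is independently \emph{faulty} with probability $\eta$. A call that is not faulty returns a fresh copy of $\ket{\psi_{c,\D}}$. A faulty call returns $n+1$ qubits supplied by an adversary. The adversary is computationally unbounded and has a quantum memory. It knows $c$, $\D$, the algorithm, the algorithm's past measurement outcomes, and which of the past and future calls are faulty. The classical oracle is defined in the same way with examples $(x,c(x))$, $x\sim\D$.
\end{definition}

\begin{definition}[Batch]
A state of $N$ registers is an \emph{$(N,B)$-batch of $\ket\psi$} if it is a mixture of states, each of which is obtained by permuting the registers of $\ket\xi\otimes\ket\psi^{\otimes(N-B)}$ for some state $\ket\xi$ of $B$ registers.
\end{definition}

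Fix the pattern of faulty calls, and consider $N$ consecutive calls of which at most $B$ are faulty. Conditioned on any earlier measurement outcomes, these calls return an $(N,B)$-batch of $\ket{\psi_{c,\D}}$.

\subsection{Required claims}

We identify a partition $\lambda=(\lambda_1\ge\lambda_2\ge\cdots)$ with its Young diagram. The box in row $i$ and column $j$ has \emph{content} $j-i$ and \emph{depth} $i-1$. For $\nu\subseteq\lambda$, the set of boxes $\lambda/\nu$ is a \emph{horizontal strip} if no two of them share a column. The following is standard; see~\cite{JK81,OV96}.

\begin{fact}[Young's orthogonal form and Pieri's rule]\label{fact:young}
The space of $N$ registers decomposes as $\bigoplus_{|\lambda|=N}\Vv_\lambda\otimes\Pp_\lambda$. Permutations of the registers act trivially on $\Vv_\lambda$, and irreducibly and inequivalently on the spaces $\Pp_\lambda$. Moreover:
\begin{enumerate}
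\item $\Pp_\lambda$ has an orthonormal basis $\{\ket\tau\}$ indexed by the standard tableaux of shape $\lambda$. If $\Delta$ is the content of the box of $t+1$ minus the content of the box of $t$, then the transposition $s_t=(t,t+1)$ acts by
\begin{equation}\label{eq:young}
s_t\ket\tau=\Delta^{-1}\ket\tau+\sqrt{1-\Delta^{-2}}\,\ket{s_t\tau}.
\end{equation}
\item Splitting a tableau after entry $t$ gives $\Pp_\lambda=\bigoplus_{|\nu|=t}\Pp_\nu\otimes\Pp_{\lambda/\nu}$. Permutations of the first $t$ registers act on $\Pp_\nu$, and permutations of the others act on $\Pp_{\lambda/\nu}$. Measuring the positions of the entries $1,\dots,t$ is the same as measuring the tableau of the first $t$ registers alone.
\item $\Pp_{\lambda/\nu}$ contains a permutation-invariant unit vector if and only if $\lambda/\nu$ is a horizontal strip. This vector is then unique up to a phase, and we call it $\ket{v_{\lambda/\nu}}$.
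\end{enumerate}
\end{fact}

The space $\Pp_\lambda$ can be accessed efficiently, by applying a controlled uniformly random permutation and then Beals' Fourier transform.

\begin{fact}[Generalized phase estimation~\cite{Bea97,Har05,LFISC24}]\label{fact:gpe}
For registers of $q$ qubits there is a unitary that, for all $\ket u\ket\tau\in\Vv_\lambda\otimes\Pp_\lambda$, maps $\ket0\ket u\ket\tau$ to $\ket\lambda\ket\tau\ket{\chi_{\lambda,u}}$. Here $\lambda$ and $\tau$ are written in the computational basis, and $\ket{\chi_{\lambda,u}}$ does not depend on $\tau$. It can be implemented to error $\delta$ with $\poly(N,q,\log(1/\delta))$ gates.
\end{fact}

\begin{fact}[Amplification with one copy of the input~\cite{MW05,BBHT98}]\label{fact:amp}
Suppose a circuit accepts a state $\rho$ with probability $\Tr(\Lambda\rho)$, and let $J$ be a positive integer. Given one copy of a state that has weight at least $w$ on the eigenspaces of $\Lambda$ with eigenvalue at least $1/J^2$, we can obtain an accepted output with probability at least $w/4$, using the circuit and its inverse $O(J)$ times.
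\end{fact}

\begin{proof}
Make acceptance depend also on a fair coin. The eigenvalues are then $\sin^2\theta$ with $\theta\le\pi/4$. Alternately reflect about the accepting subspace and about the subspace where the workspace is zero. By Jordan's lemma the eigenvectors evolve in orthogonal invariant subspaces, and after $j$ iterations each is accepted with probability $\sin^2((2j+1)\theta)$. For uniform $j\in\{0,\dots,J-1\}$ this has mean $\frac12-\frac{\sin4J\theta}{4J\sin2\theta}$. On the eigenspaces in question $\sin2\theta\ge\sqrt2\sin\theta\ge1/J$, so the mean is at least $1/4$.
\end{proof}

\begin{fact}[Hybrid argument~\cite{BBBV97}]\label{fact:bbbv}
Run a quantum algorithm on the same initial state with oracle $O$ and with oracle $O'$. Let $p_t$ be the probability, in the run with $O'$, that measuring the $t$th query gives an input on which the oracles differ. The final states are within trace distance $2\sum_t\sqrt{p_t}$.
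\end{fact}

\section{Recovering clean quantum examples}\label{sec:recovery}

In this section $\ket\psi$ is an arbitrary $q$-qubit state, and $M=N-B\ge1$ is the number of clean registers.

\begin{theorem}\label{thm:recovery}
Let $\rho$ be an $(N,B)$-batch of $\ket\psi$.
\begin{enumerate}
\item[(a)] There is a channel $\Rec$, depending only on $N,B,q$, such that $\Rec(\rho)\succeq e^{-6\sqrt B}\,\psi^{\otimes M}$.
\item[(b)] There is a channel $\Rec$ with one output register, depending only on $N,q$, such that $\bra\psi\Rec(\rho)\ket\psi\ge1-2B^2/M^2$.
\item[(c)] Let $0\le\eta<1$, $B\le\eta N$ and $N\ge2W/(1-\eta)$. Let $U$ be a circuit which, on input $\ket\psi^{\otimes W}$, outputs with probability at least $1/2$ a string that satisfies a predicate $\mathsf{ok}$. Then from one copy of $\rho$ we can find a string satisfying $\mathsf{ok}$ with probability at least $1/20$, using $O(J)$ applications of $U$, $U^{-1}$ and $\mathsf{ok}$, where
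\[
J=\exp\Big(O\big(1+\eta\sqrt{W/(1-\eta)}\,\big)\Big).
\]
This takes $J\cdot\poly(N,q,\mathrm{size}(U))$ further gates and $\poly(N,q)$ further qubits.
\end{enumerate}
The channels in (a) and (b) can be implemented to error $\delta$ with $\poly(N,q,\log(1/\delta))$ gates.
\end{theorem}

\subsection{The recovery channel}

Fix integers $1\le W\le M$ and $E\ge0$. Let $\mathcal K$ be the set of sequences $k=(k_1,k_2,\dots)$ of nonnegative integers with
\[
\sum_ik_i=W,\qquad\sum_i(i-1)k_i\le E,
\]
and let $L=|\mathcal K|$. We say that $k$ \emph{fits} $\lambda$ if $\nu=\lambda-k$ is a partition and $\lambda/\nu$ is a horizontal strip. Let $\tau_\nu$ be the tableau that fills $\nu$ row by row.

\begin{algorithm}[H]
\caption{The recovery channel $\Rec$ with parameters $W,E$}\label{alg:rec}
\textbf{Input:} $N$ registers.
\begin{algorithmic}[1]
\State Measure the diagram $\lambda$, and discard the state of $\Pp_\lambda$.
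\State Choose $k\in\mathcal K$ uniformly at random.
\State If $k$ fits $\lambda$, let $\nu=\lambda-k$ and prepare $\ket{\tau_\nu}\ket{v_{\lambda/\nu}}$ in $\Pp_\lambda$. Otherwise prepare $\ket{\tau_\lambda}$.
\end{algorithmic}
\textbf{Output:} The last $W$ registers.
\end{algorithm}

Since step 1 discards $\Pp_\lambda$, the channel is unchanged by permuting its input. All the guarantees in Theorem~\ref{thm:recovery} are preserved under mixtures. So it suffices to consider the input
\[
\ket\Xi=\ket\xi\otimes\ket\psi^{\otimes M}.
\]
When $k$ fits $\lambda$ and $\nu=\lambda-k$, let $G_{\lambda,k}$ be the projector onto $\Vv_\lambda\otimes\Pp_\nu\otimes\ket{v_{\lambda/\nu}}$. Otherwise let $G_{\lambda,k}=0$. These projectors are mutually orthogonal, and we put $G=\sum_{k\in\mathcal K}\sum_\lambda G_{\lambda,k}$.

Imagine measuring the tableau of $\ket\Xi$, and let the random variable $Y$ be the total depth of the boxes holding the $W$ largest entries. The state $\ket\Xi$ is invariant under permutations of its last $W$ registers, so Fact~\ref{fact:young} gives
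\begin{equation}\label{eq:G}
\|(I-G)\ket\Xi\|^2=\Pr[Y>E].
\end{equation}
The analysis rests on four claims, which are proved in Section~\ref{sec:claims}.

\begin{claim}\label{cl:count}
$L\le e^{3\sqrt E}$.
\end{claim}

\begin{claim}\label{cl:op}
Let $F\succeq0$ act on the last $W$ registers, and let $\bar F=I\otimes F$. Then $\Rec^\dagger(F)\succeq L^{-2}\,G\bar FG$.
\end{claim}

\begin{claim}\label{cl:depth}
We always have $Y\le B$. Moreover, $\displaystyle\Ex[Y]\le\sum_{t=M-W+1}^M\min\{B/t,\,B^2/t^2\}$.
\end{claim}

\begin{claim}\label{cl:eff}
A unitary dilation of $\Rec$ can be implemented to error $\delta$ with $\poly(N,E,q,\log(1/\delta))$ gates.
\end{claim}

\begin{proof}[Proof of Theorem~\ref{thm:recovery}]
(a) Take $W=M$ and $E=B$. By Claim~\ref{cl:depth} and Eq.~\eqref{eq:G}, $G\ket\Xi=\ket\Xi$. So for every $F\succeq0$, Claim~\ref{cl:op} gives $\Tr(F\,\Rec(\Xi))\ge L^{-2}\Tr(F\psi^{\otimes M})$. Now apply Claim~\ref{cl:count}.

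(b) Take $W=1$ and $E=0$, so that $L=1$, and let $F=\psi$. Then $\bar F\succeq\Xi$, and
\[
\bra\psi\Rec(\Xi)\ket\psi\ge\bra\Xi G\ket\Xi^2=(1-\Pr[Y\ge1])^2\ge1-2\Ex[Y]\ge1-2B^2/M^2 .
\]

(c) Here $M\ge2W$, so every $t$ in Claim~\ref{cl:depth} satisfies $B/t\le2\eta/(1-\eta)$. Use the quadratic bound in that claim if $\eta\le1/2$, and the linear bound otherwise. Either way $\Ex[Y]\le8\eta^2W/(1-\eta)$. Take $E=\lfloor800\eta^2W/(1-\eta)\rfloor\le 400N$. Markov's inequality and Eq.~\eqref{eq:G} give $\|(I-G)\ket\Xi\|\le1/10$.

Let $0\preceq F\preceq I$ be the measurement operator of the event that the output of $U$ satisfies $\mathsf{ok}$. The circuit that runs $\Rec$, then $U$, then $\mathsf{ok}$ has acceptance operator $\Lambda=\Rec^\dagger(F)$. This operator commutes with permutations of the registers. Let $P$ project onto its eigenspaces with eigenvalue below $1/(100L^2)$. By Claim~\ref{cl:op},
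\[
\|\bar F^{1/2}GP\ket\Xi\|^2\le L^2\bra\Xi P\Lambda P\ket\Xi\le1/100 .
\]
Writing $I=(I-G)+GP+G(I-P)$, we obtain
\[
1/\sqrt2\le\|\bar F^{1/2}\ket\Xi\|\le1/10+1/10+\|(I-P)\ket\Xi\| .
\]
Hence $\|(I-P)\ket\Xi\|^2\ge1/4$. Fact~\ref{fact:amp} with $J=10L$ gives success probability at least $1/16$, and Claim~\ref{cl:count} bounds $J$. Finally, use Claim~\ref{cl:eff} with $\delta$ a small constant multiple of $1/J$. The success probability remains at least $1/20$.
\end{proof}

\subsection{Proof of claims}\label{sec:claims}

\begin{proof}[Proof of Claim~\ref{cl:count}]
This is the usual bound on partition numbers. The case $E=0$ is clear. A sequence in $\mathcal K$ is determined by $k_2,k_3,\dots$, so for every $z>0$,
\[
\ln L\le zE-\sum_{i\ge1}\ln(1-e^{-zi})=zE+\sum_{j\ge1}\frac1{j(e^{zj}-1)}\le zE+\frac{\pi^2}{6z}.
\]
The minimum over $z$ is $\pi\sqrt{2E/3}\le3\sqrt E$.
\end{proof}

\begin{proof}[Proof of Claim~\ref{cl:op}]
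Let $k$ fit $\lambda$, and let $\nu=\lambda-k$. Both $\bar F$ and $G_{\lambda,k}$ commute with permutations of the first $N-W$ registers. By Schur's lemma there is an operator $F_{\lambda,k}\succeq0$ on $\Vv_\lambda$ with
\[
G_{\lambda,k}\bar FG_{\lambda,k}=F_{\lambda,k}\otimes I_{\Pp_\nu}\otimes\proj{v_{\lambda/\nu}} .
\]
The branch $(\lambda,k)$ of Algorithm~\ref{alg:rec} therefore contributes $L^{-1}F_{\lambda,k}\otimes I_{\Pp_\lambda}$ to $\Rec^\dagger(F)$. The branches in which $k$ does not fit contribute positive semidefinite terms. Hence
\[
\Rec^\dagger(F)\succeq\frac1L\sum_{k\in\mathcal K}\sum_\lambda G_{\lambda,k}\bar FG_{\lambda,k}.
\]
Fix $k$ and put $G_k=\sum_\lambda G_{\lambda,k}$. Different diagrams $\lambda$ give different diagrams $\lambda-k$ for the first $N-W$ registers, and $\bar F$ does not act on those registers. So $G_{\lambda,k}\bar FG_{\lambda',k}=0$ for $\lambda\ne\lambda'$, and the inner sum equals $G_k\bar FG_k$. By Cauchy--Schwarz, every vector $\ket u$ satisfies
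\[
\|\bar F^{1/2}G\ket u\|^2\le L\sum_k\|\bar F^{1/2}G_k\ket u\|^2 .
\]
That is, $\sum_kG_k\bar FG_k\succeq L^{-1}G\bar FG$, which proves the claim.
\end{proof}

For the other two claims we need the vector $\ket{v_{\lambda/\nu}}$ explicitly. Write $c_a$ for the content of a box $a$. The contents in a horizontal strip increase strictly from left to right, and two of them differ by $1$ exactly when the boxes are neighbours in a row. For a subset $S$ of a horizontal strip and $a\in S$, define
\[
r_S(a)=\prod_{b\in S\setminus\{a\}}\Big(1+\frac1{c_a-c_b}\Big).
\]
Every factor is nonnegative. In the partial fraction expansion $\prod_{b\in S}\big(1+\frac1{z-c_b}\big)=1+\sum_{a\in S}\frac{r_S(a)}{z-c_a}$, the coefficient of $1/z$ at infinity gives
\begin{equation}\label{eq:sum}
\sum_{a\in S}r_S(a)=|S| .
\end{equation}

\begin{lemma}\label{lem:order}
Let $S=\lambda/\nu$ be a horizontal strip with $t$ boxes. For an ordering $\tau=(a_1,\dots,a_t)$ of $S$, let $w(\tau)=\prod_{i<j}\big(1+\frac1{c_{a_j}-c_{a_i}}\big)$. Then
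\[
\ket{v_{\lambda/\nu}}=\sum_\tau\sqrt{w(\tau)/t!}\;\ket\tau .
\]
When this vector is measured, the last box is $a$ with probability $r_S(a)/t$.
\end{lemma}

\begin{proof}
We have $w(\tau)=0$ exactly when some box comes after its right neighbour, that is, when $\tau$ is not standard. Consider Eq.~\eqref{eq:young} for a standard $\tau$ and an adjacent transposition $s$. If $\Delta=1$, then $s$ fixes $\ket\tau$, and $\Delta=-1$ cannot occur. If $|\Delta|\ge2$, then invariance of $\sum_\tau v_\tau\ket\tau$ under $s$ says that
\[
v_{s\tau}=v_\tau\sqrt{\frac{1-1/\Delta}{1+1/\Delta}} .
\]
The numbers $\sqrt{w(\tau)}$ satisfy this relation. Next, $w(a_1,\dots,a_t)=w(a_1,\dots,a_{t-1})\,r_S(a_t)$. By Eq.~\eqref{eq:sum} and induction, the weights of all orderings of a set of $t$ boxes sum to $t!$. The orderings that end in $a$ have total weight $(t-1)!\,r_S(a)$.
\end{proof}

\begin{proof}[Proof of Claim~\ref{cl:depth}]
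Fix $1\le t\le M$. The positions of the entries up to $B+t$ depend only on the first $B+t$ registers. Their state is $\ket\xi\ket\psi^{\otimes t}$, which lies in the sum of the spaces $\Vv_\lambda\otimes\Pp_\mu\otimes\ket{v_{\lambda/\mu}}$ with $|\mu|=B$ and $|\lambda|=B+t$. Condition on $\mu$ and $\lambda$, and let $S=\lambda/\mu$.

A box $a\in S$ lies below $\dep(a)$ boxes of $\mu$, and different boxes of $S$ lie in different columns. Thus
\begin{equation}\label{eq:total}
\sum_{a\in S}\dep(a)\le B .
\end{equation}
With $t=M$ this proves $Y\le B$.

It remains to show that the box of $B+t$ has expected depth at most $\frac Bt\min\{1,\frac Bt\}$. By Lemma~\ref{lem:order} this expectation is $\frac1t\sum_{a\in S'}\dep(a)\,r_S(a)$, where $S'$ is the part of $S$ below the first row. We split $r_S(a)$ into $r_{S'}(a)$ and the factors coming from the first row.

For $h\ge0$, let $S'_h$ consist of the boxes of $S'$ of depth at most $h$. They have larger contents than the other boxes of $S'$, so $r_{S'}(a)\ge r_{S'_h}(a)$ for $a\in S'_h$. Applying Eq.~\eqref{eq:sum} to $S'$ and to $S'_h$ gives $\sum_{a\in S'\setminus S'_h}r_{S'}(a)\le|S'\setminus S'_h|$. Summing over $h\ge0$ and using Eq.~\eqref{eq:total}, we get
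\begin{equation}\label{eq:low}
\sum_{a\in S'}\dep(a)\,r_{S'}(a)\le\sum_{a\in S'}\dep(a)\le B .
\end{equation}

The boxes of $S'$ lie in the first $\mu_1\le B$ columns. So $S$ has $j\ge t-B$ boxes in the first row, with contents $\mu_1,\dots,\mu_1+j-1$. For $a\in S'$ their factors telescope:
\[
r_S(a)=r_{S'}(a)\cdot\frac g{g+j},\qquad\text{where } g=\mu_1-1-c_a\ge1 .
\]
If $\mu$ has $\ell$ rows, then $c_a\ge-\ell$, and so $g\le\mu_1+\ell-1\le B$. Therefore $\frac g{g+j}\le\frac B{B+j}\le\min\{1,\frac Bt\}$. Together with Eq.~\eqref{eq:low}, this gives the required bound.
\end{proof}

\begin{proof}[Proof of Claim~\ref{cl:eff}]
Apply the unitary of Fact~\ref{fact:gpe} and copy $\lambda$. Prepare the new state of $\Pp_\lambda$ in a fresh register, swap it with the tableau register, and apply the inverse unitary. To choose $k$, count the completions of each prefix $(k_1,\dots,k_i)$ by dynamic programming. To prepare $\ket{v_{\lambda/\nu}}$, generate the positions of the entries from last to first by controlled rotations. By the product formula in Lemma~\ref{lem:order}, the amplitude for choosing $a$ from the remaining set $S$ is $\sqrt{r_S(a)/|S|}$, which is efficiently computable.
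\end{proof}

\section{Quantum boosting with malicious noise}\label{sec:boost}

We now place Theorem~\ref{thm:recovery} inside a boosting loop.

\begin{theorem}\label{thm:boost}
Let $0<\eps,\gamma\le1/2$ and $0\le\eta\le\gamma\sqrt\eps/300$. Let $\A$ be a $\gamma$-weak learner for $\Cc$ with $Q$ examples and complexity $R$. For every $c\in\Cc$, every $\D$, and every quantum example oracle with malicious noise rate $\eta$, Algorithm~\ref{alg:boost} outputs with probability at least $0.9$ a hypothesis $H$ such that $\Pr_{x\sim\D}[H(x)\ne c(x)]\le\eps$. It uses $\poly(R,1/\gamma,1/\eps)$ examples and qubits, and runs in time
\[
\exp\Big(O\big(\eta\sqrt{Q/\eps}\,\big)\Big)\cdot\poly(R,1/\gamma,1/\eps).
\]
\end{theorem}

\subsection{The algorithm}

Set
\[
T=\Big\lceil\frac{256}{\gamma^2\eps}\Big\rceil,\qquad
W=\Big\lceil\frac{40Q}\eps\Big\rceil,\qquad
\beta=\frac{\gamma\sqrt\eps}{24},\qquad
\bar\eta=\max\Big\{\eta,\ \frac{\gamma\sqrt{\eps/Q}}{300}\Big\}.
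\]
Let $m=\Theta(RT/\beta^4)$ with a sufficiently large constant, and let $\ell=\lceil20\ln(100T)\rceil$. The algorithm draws at most $m+\ell T$ batches, each consisting of
\[
N=\max\big\{4W,\ \lceil3\ln(100(m+\ell T))/\bar\eta\rceil\big\}
\]
examples. For a real function $g$ on $\{0,1\}^n$, define the weights $w_g(x,y)=\min\{1,e^{-yg(x)}\}$. To \emph{filter} a register by $w_g$, apply
\[
\ket{x,y}\ket0\mapsto\ket{x,y}\Big(\sqrt{w_g(x,y)}\,\ket1+\sqrt{1-w_g(x,y)}\,\ket0\Big)
\]
and keep the register if the last qubit is $1$. Let $U_g$ be the circuit that filters $W$ registers and runs $\A$ on the first $Q$ that are kept. If fewer are kept, it outputs a fixed hypothesis.

\begin{algorithm}[H]
\caption{Quantum boosting with malicious noise}\label{alg:boost}
\textbf{Input:} A weak learner $\A$ and a noisy quantum example oracle.
\begin{algorithmic}[1]
\State Draw $m$ batches. Apply Theorem~\ref{thm:recovery}(b) to each, and measure the output to get $(x_i,y_i)$.
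\State Write $\widehat\Ex[f]=\frac1m\sum_if(x_i,y_i)$, and set $g=0$.
\For{$t=1$ to $T$}
\State If $\widehat\Ex[w_g]\le9\eps/16$, stop and output $H=\sign(g)$.
\State Let $\mathsf{ok}(h)$ be the condition $\widehat\Ex[w_g(x,y)\,y\,h(x)]\ge\gamma\,\widehat\Ex[w_g]$.
\State Apply Theorem~\ref{thm:recovery}(c) to $U_g$ and $\mathsf{ok}$, with parameter $2\bar\eta$, on each of $\ell$ fresh batches.
\State If a hypothesis $h$ satisfying $\mathsf{ok}$ was found, set $g\leftarrow g+(\gamma/8)h$. Otherwise fail.
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Proof of correctness}

By the Chernoff bound, with probability at least $0.99$ every batch has at most $2\bar\eta N$ faulty calls. We fix such a pattern of faults. Write $\Ex[f]=\Ex_{x\sim\D}[f(x,c(x))]$.

Let $\mathcal F$ consist of the functions $w_g$, $w_g\cdot[h(x)=y]$ and $w_g\cdot[h(x)\ne y]$. Here $h$ ranges over all hypotheses, and $g$ over all sums of at most $T$ hypotheses scaled by $\gamma/8$. Thus $\log|\mathcal F|=O(RT)$.

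\begin{claim}\label{cl:valid}
With probability at least $0.99$, every $f\in\mathcal F$ satisfies $\big|\widehat\Ex[f]^{1/2}-\Ex[f]^{1/2}\big|\le\beta$.
\end{claim}

\begin{proof}
Each batch has $B/M\le3\bar\eta$. Given the earlier outcomes, the state $\sigma$ measured in step 1 has fidelity at least $1-18\bar\eta^2$ with $\ket{\psi_{c,\D}}$. So a purification of $\sigma$ is within Euclidean distance $6\bar\eta\le\beta/2$ of $\ket{\psi_{c,\D}}\ket e$, for some unit vector $\ket e$. Apply the diagonal contraction $\sqrt f$ to both vectors. This shows that the conditional mean $p_i$ of $f(x_i,y_i)$ satisfies $|p_i^{1/2}-\Ex[f]^{1/2}|\le\beta/2$. The average $\bar p$ of the $p_i$ satisfies the same inequality.

By the Azuma--Hoeffding inequality, $|\widehat\Ex[f]-\bar p|\le\beta^2/4$ except with probability $2e^{-m\beta^4/8}$. In that case $|\widehat\Ex[f]^{1/2}-\bar p^{1/2}|\le\beta/2$. A union bound over $\mathcal F$ completes the proof.
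\end{proof}

Assume that the event of Claim~\ref{cl:valid} holds. Consider one round, and put
\[
Z=\Ex[w_g],\qquad e(h)=\Ex[w_g(x,y)\,y\,h(x)].
\]
Let $\widehat Z$ and $\widehat e(h)$ be the empirical versions. If the algorithm stops, then $\sqrt Z\le\frac34\sqrt\eps+\beta\le\sqrt\eps$. Since $w_g=1$ wherever $H$ errs, the error of $H$ is at most $\eps$.

Otherwise $Z\ge\eps/4$, and so $\beta\le\gamma\sqrt Z/12$. For every $f\in\mathcal F$ with $f\le w_g$ we get $|\widehat\Ex[f]-\Ex[f]|\le\beta(2\sqrt Z+\beta)\le\gamma Z/4$. Consequently
\begin{equation}\label{eq:est}
|\widehat Z-Z|\le Z/8,\qquad|\widehat e(h)-e(h)|\le\gamma Z/2\quad\text{for all }h .
\end{equation}

\paragraph{A hypothesis is found.}
A clean example passes the filter with probability $Z$. It is then exactly $\ket{\psi_{c,\D'}}$, where $\D'(x)=\D(x)w_g(x,c(x))/Z$. The expected number of clean examples needed to keep $Q$ of them is at most $4Q/\eps\le W/10$. So on input $\ket{\psi_{c,\D}}^{\otimes W}$, with probability at least $\frac9{10}\cdot\frac23>\frac12$, the circuit $U_g$ outputs an $h$ with $e(h)\ge2\gamma Z$. By Eq.~\eqref{eq:est}, such an $h$ has $\widehat e(h)\ge\frac32\gamma Z\ge\gamma\widehat Z$, and so it satisfies $\mathsf{ok}$.

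Thus Theorem~\ref{thm:recovery}(c) applies. Each of the $\ell$ attempts succeeds with probability at least $1/20$, whatever happened earlier. The probability that some round fails is at most $Te^{-\ell/20}\le0.01$.

\paragraph{Every accepted hypothesis makes progress.}
The hypothesis found in step 6 may have been produced from corrupted data. However, it satisfies $\mathsf{ok}$, so Eq.~\eqref{eq:est} gives $e(h)\ge\frac78\gamma Z-\frac12\gamma Z\ge\gamma Z/4$.

Let $\varphi(u)=e^{-u}$ for $u\ge0$ and $\varphi(u)=1-u$ for $u<0$. Then $-\varphi'(u)=\min\{1,e^{-u}\}$, and $\varphi''\le-\varphi'$ almost everywhere. For $|a|\le1/2$, Taylor's theorem gives
\[
\varphi(u+a)\le\varphi(u)+a\varphi'(u)+a^2|\varphi'(u)| .
\]
So step 7 decreases the potential $\Ex[\varphi(yg(x))]$ by at least
\[
\frac\gamma8\cdot\frac{\gamma Z}4-\frac{\gamma^2Z}{64}=\frac{\gamma^2Z}{64}\ge\frac{\gamma^2\eps}{256}.
\]
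The potential starts at $1$ and stays positive. Hence there are fewer than $T$ updates, and the algorithm stops in step 4. The total failure probability is at most $0.03$. The inequalities above have enough slack to absorb the finite precision of the weights and gates.

\subsection{Complexity of the algorithm}

The algorithm draws at most $N(m+\ell T)=\poly(R,1/\gamma,1/\eps)$ examples. Step 1, the circuits $U_g$ and the predicates $\mathsf{ok}$ have polynomial size. Each of the at most $\ell T$ applications of Theorem~\ref{thm:recovery}(c) uses polynomially many qubits and has
\[
J=\exp\big(O(1+\bar\eta\sqrt W)\big)=\exp\big(O(1+\eta\sqrt{Q/\eps})\big).
\]
This completes the proof of Theorem~\ref{thm:boost}.\qed

When $\gamma$ is small, we can first apply the theorem with $\eta=0$ and $\eps=1/4$ to construct a $1/4$-weak learner. This extends the range of noise rates to $\eta\le\sqrt\eps/1200$, with $Q$ replaced by $\poly(R,1/\gamma)$. We do not claim that the resulting exponent is optimal.

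\section{Lower bounds}\label{sec:lower}

A \emph{consistency oracle} for $\Cc$ maps a labelled sample $S$ and a point $x$ to $h_S(x)$, where $h_S\in\Cc$ is consistent with $S$ whenever some concept in $\Cc$ is. If $\VC(\Cc)\le d$, then measuring $Q=O(d)$ examples and returning $h_S$ is a $1/4$-weak learner~\cite{BEHW89}, with $S$ serving as the name of the hypothesis. So for $\eta\le\sqrt\eps/1200$, Algorithm~\ref{alg:boost} learns every such class with $\exp(O(\eta\sqrt{d/\eps}))\poly(n,d,1/\eps)$ oracle queries, without knowing the class. We now prove a matching bound on the exponent.

\begin{theorem}\label{thm:lower}
There is a constant $n_0$ such that the following holds for $d\ge1$, $n\ge\max\{d,n_0\}$ and $0<\eps\le1/4$. Consider a quantum algorithm that draws at most $2^{n/20}$ examples with malicious noise rate $\eta>0$ and makes $J$ quantum queries to a consistency oracle. Suppose it achieves error at most $\eps$ with probability at least $2/3$ for every class on $\{0,1\}^n$ of $\VC$ dimension at most $d$, and for every choice of oracle, target, distribution and adversary.
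\begin{enumerate}
\item[(a)] If the examples are quantum and $\eta\le\sqrt\eps$, then $J=\Omega\big(\exp(\eta\sqrt{d/\eps}/256)\big)$.
\item[(b)] If the examples are classical and $\eta\le\eps$, then $J=\Omega\big(\exp(\eta d/(10\eps))\big)$.
\end{enumerate}
\end{theorem}

Both parts use adversaries that act independently and identically on each faulty call. We may therefore assume that the algorithm receives all of its $m\le2^{n/20}$ examples at the start. Fix a point $*\in\{0,1\}^n$, let $\X$ be the set of the other $K=2^n-1$ points, and put $\theta=4\eps$.

\subsection{From boosting to finding correctly labelled points}

\begin{lemma}\label{lem:reduce}
Consider a random choice of $c$, $\D$ and the adversary, with the following properties.
\begin{enumerate}
\item We have $c(*)=-1$. Except with probability $o(1)$, the distribution $\D$ puts mass $1-\theta$ on $*$ and spreads mass $\theta$ uniformly over a set $A\subseteq\X$ with $|A|\ge2^{n/2-1}$. Given $A$, the values of $c$ on $A$ are uniformly random.
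\item Every measurement of the $m$ examples outputs $d$ distinct points of $c^{-1}(1)$ with probability at most $\zeta$.
\end{enumerate}
Then the algorithm of Theorem~\ref{thm:lower} has $J\ge1/(4\sqrt\zeta)$.
\end{lemma}

\begin{proof}
Let $\Cc$ consist of $c$ and all functions that take the value $1$ at fewer than $d$ points. Then $\VC(\Cc)\le d$. If $S$ has fewer than $d$ distinct points labelled $1$, let $h_S$ equal $1$ at exactly those points. Otherwise let $h_S=c$ if $c$ is consistent with $S$, and $h_S\equiv-1$ if it is not. This defines a consistency oracle $O$. Let $O'$ be the same oracle, except that it always uses $h_S\equiv-1$ in the second case. Then $O'$ does not depend on the instance.

Every input on which $O$ and $O'$ differ contains $d$ distinct points that are labelled $1$, and all such points lie in $c^{-1}(1)$. Running the algorithm with $O'$ and measuring one query is a measurement of the examples. By Fact~\ref{fact:bbbv}, property 2 and Jensen's inequality, replacing $O$ by $O'$ changes the average success probability by at most $2J\sqrt\zeta$.

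With $O'$, the algorithm is a fixed measurement $\{F_H\}$ on $m(n+1)$ qubits. A hypothesis of error at most $\eps$ agrees with $c$ on at least $3/4$ of $A$. For fixed $H$ and $A$, this has probability at most $e^{-|A|/8}$. Outcome $H$ has probability at most $\Tr F_H$ on any state, and $\sum_H\Tr F_H=2^{m(n+1)}$. So the success probability given $A$ is at most $2^{m(n+1)}e^{-|A|/8}=o(1)$. Hence $2J\sqrt\zeta\ge1/2$ for large $n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Take $A=\X$ and $c$ uniformly random on $\X$. The adversary returns $(x,-c(x))$ for a uniform $x\in\X$. An example in $\X$ then has its label flipped with probability
\[
\eta'=\frac\eta{\eta+(1-\eta)\theta}\in\Big[\frac\eta{5\eps},\,\frac12\Big].
\]
Except with probability $m^2/K$, no point of $\X$ occurs twice. In that case the values of $c$ are independent given the examples, and each equals $1$ with probability at most $1-\eta'$. So Lemma~\ref{lem:reduce} applies with $\zeta=(1-\eta')^d+m^2/K\le2e^{-\eta d/(5\eps)}$.
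\end{proof}

\subsection{The hard instance for quantum examples}

Let
\[
\kappa=\eta\sqrt{d/\eps}\le\sqrt n,\qquad r=\lceil\kappa\rceil,\qquad\sin^2\alpha=\frac{\eta^2}{4r\theta}.
\]
We first describe the noisy example in an abstract space with orthonormal basis $\ket*,\ket0,\dots,\ket r$. The clean state is $\ket{\psi_0}=\sqrt{1-\theta}\ket*+\sqrt\theta\ket0$. Let $\ket v=\cos\alpha\ket0+\sin\alpha\ket1$, and let $\Gamma$ be the group of all unitaries that fix $\ket*$ and $\ket v$. Averages over $\Gamma$ are with respect to Haar measure.

\begin{claim}\label{cl:rho}
There is a density matrix $\rho_0\succeq(1-\eta)\psi_0$ that commutes with every element of $\Gamma$.
\end{claim}

\begin{claim}\label{cl:twirl}
For $g\in\Gamma$ let $\phi_g=g\proj0g^\dagger$. Then $\|\Ex_g[\phi_g^{\otimes t}]\|\le(1-\frac12\sin^2\alpha)^t+2^{1-r}$ for every $t\ge0$.
\end{claim}

Next we embed this space at random. Let $p=2^{-n/4}$. Give each $x\in\X$ an independent \emph{tag}. The tag is $\bot$ with probability $1-p$, and otherwise it is a uniformly random pair $(j,y_x)\in\{0,\dots,r\}\times\{-1,1\}$. Let $A_j$ be the set of points whose tag has first entry $j$. Its expected size is $s=pK/(r+1)\ge2^{n/2}$.

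Set $c(*)=-1$ and $c(x)=y_x$ for $x\in A_0$, and choose the other values of $c$ independently and uniformly. Let $\D$ put mass $1-\theta$ on $*$ and spread mass $\theta$ uniformly over $A_0$. The vectors
\[
\ket{e_*}=\ket{*,-1},\qquad\ket{e_j}=|A_j|^{-1/2}\sum_{x\in A_j}\ket{x,y_x}\quad(0\le j\le r)
\]
are orthonormal, and the isometry $\iota:\ket j\mapsto\ket{e_j}$ sends $\ket{\psi_0}$ to $\ket{\psi_{c,\D}}$. On a faulty call the adversary returns $\iota(\rho_0-(1-\eta)\psi_0)\iota^\dagger/\eta$. The examples are then independent copies of $\iota\rho_0\iota^\dagger$. If some $A_j$ is empty, we instead let $\D$ be concentrated on $*$ and let every example be $\ket{e_*}$.

\begin{claim}\label{cl:points}
Every measurement of $m$ such examples outputs $d$ distinct points of $c^{-1}(1)$ with probability $O(e^{-\kappa/128})$.
\end{claim}

Lemma~\ref{lem:reduce} with $A=A_0$ and Claim~\ref{cl:points} together prove Theorem~\ref{thm:lower}(a).

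\subsection{Proof of claims}

\begin{proof}[Proof of Claim~\ref{cl:rho}]
Let $P$ be the rank-$r$ projector onto the orthogonal complement of $\ket*$ and $\ket v$. Write $\ket{\psi_0}=\ket u+\delta\ket a$, where $\ket u=(I-P)\ket{\psi_0}$, the vector $\ket a$ is a unit vector in the range of $P$, and $\delta^2=\theta\sin^2\alpha=\eta^2/(4r)$. With $b=\eta/2$ we have
\[
\psi_0\preceq(1+b)\proj u+(1+1/b)\delta^2\proj a\preceq(1+b)\proj u+(1+1/b)\delta^2P .
\]
The right-hand side commutes with $\Gamma$. Since $\delta^2r=b^2$, its trace is at most $(1+b)^2\le1/(1-\eta)$. Let $\rho_0$ be this operator divided by its trace.
\end{proof}

\begin{proof}[Proof of Claim~\ref{cl:twirl}]
We have $g\ket0=\cos\alpha\ket v+\sin\alpha\ket a$, with $\ket a$ a uniformly random unit vector in an $r$-dimensional space. Split $(g\ket0)^{\otimes t}$ according to the number $i$ of factors $\ket a$. Averaging over the phase of $\ket a$ removes the cross terms between different $i$. Component $i$ has squared norm $\Pr[\mathrm{Bin}(t,\sin^2\alpha)=i]$, and after normalization it is the image of $\ket a^{\otimes i}$ under a fixed isometry. The average of $\proj a^{\otimes i}$ is maximally mixed on a symmetric subspace of dimension $\binom{r-1+i}i\ge2^{\min\{i,r-1\}}$. So the norm is at most $\Ex[2^{-i}]+2^{1-r}$ with $i\sim\mathrm{Bin}(t,\sin^2\alpha)$, as claimed.
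\end{proof}

\begin{proof}[Proof of Claim~\ref{cl:points}]
The distribution of the tags is not invariant under $\Gamma$. We show that, after purification, the experiment is close to one that is invariant.

\emph{Step 1: purify.}
Let $\ket\Phi=\sum_{j\in\{*,0,\dots,r\}}\ket j\ket{u_j}$ be a purification of $\rho_0$. Keep the tag of each $x\in\X$ in a register with initial state
\[
\ket\Omega=\sqrt{1-p}\,\ket\bot+\sqrt{\tfrac p{2(r+1)}}\sum_{j,y}\ket{j,y}.
\]
Controlled on the tags, prepare $(\sum_j\ket{e_j}\ket{u_j})^{\otimes m}$. Call the resulting state $\ket\Psi$.

Let $\{F_S\}$ be the measurement of the examples, whose outcomes we may take to be sets $S\subseteq\X$ of size $d$. Given the tags, a point outside $A_0$ has $c(x)=1$ independently with probability $1/2$. So the success probability is at most $\bra\Psi\Theta\ket\Psi$, where
\[
\Theta=\sum_SF_S\otimes\bigotimes_{x\in S}C_x,\qquad C=\frac12\Big(I+\sum_y\proj{0,y}\Big),
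\]
and $C_x$ is $C$ acting on the tag of $x$. Note that $0\preceq\Theta\preceq I$.

\emph{Step 2: simplify the state.}
A \emph{pattern} $z$ assigns to each $i\in\{1,\dots,m\}$ either $(*,-1)$ or a labelled point $(x_i,y_i)\in\X\times\{-1,1\}$, where the points $x_i\in\X$ are distinct. Let $I_z$ be the set of indices of the second kind. For a unit vector $\ket\chi$ of one tag register, define
\[
\ket{\Psi_\chi}=\sum_z(2K)^{-|I_z|/2}\,\ket z\otimes
\bigotimes_{i\in I_z}\Big(\sum_{j=0}^r\ket{j,y_i}_{x_i}\ket{u_j}_i\Big)\otimes
\bigotimes_{i\notin I_z}\ket{u_*}_i\otimes
\bigotimes_{x\in\X\text{ not in }z}\ket\chi_x .
\]
The terms are orthogonal and $\sum_j\|u_j\|^2=1$, so $\|\Psi_\chi\|\le1$. Since $s^{-1}\cdot\frac p{2(r+1)}=\frac1{2K}$, the vector $\ket{\Psi_\Omega}$ is obtained from the formula for $\ket\Psi$ by two changes: replace each $|A_j|^{-1/2}$ by $s^{-1/2}$, and delete the terms in which a point of $\X$ occurs twice.

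Call the tags \emph{typical} if $\big||A_j|-s\big|\le s^{3/4}$ for all $j$. This fails with probability at most $2(r+1)e^{-\sqrt s/3}$. For typical tags, the first change moves the state by at most $(1+s^{-1/4})^m-1=O(ms^{-1/4})$. The second moves it by a further $O(m/\sqrt s)$, because each point of $\X$ occurs in a given example with probability at most $2/s$. So the typical part of $\ket{\Psi_\Omega}$ is within $O(ms^{-1/4})$ of the unit vector $\ket\Psi$. As $\|\Psi_\Omega\|\le1$, the remaining part has squared norm $O(ms^{-1/4})$. Hence
\[
\|\Psi-\Psi_\Omega\|=O(\sqrt m\,s^{-1/8}).
\]

\emph{Step 3: remove the unused tags.}
Let $V$ be the rotation in the plane of $\ket\bot$ and $\ket\Omega$ that takes $\ket\bot$ to $\ket\Omega$. Then $\|V-I\|\le\sqrt{2p}$. For each pattern, $V^{\otimes K}\ket{\Psi_\bot}$ differs from $\ket{\Psi_\Omega}$ only by the action of $V$ on at most $m$ tags. So these two vectors are within distance $m\sqrt{2p}$. Similarly, conjugation by $V^{\otimes K}$ changes each $\bigotimes_{x\in S}C_x$ by at most $2d\sqrt{2p}$ in operator norm. Since $\{F_S\}$ is a measurement, it changes $\Theta$ by at most the same amount. Substituting the values of $m$, $s$ and $p$, we get
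\begin{equation}\label{eq:ideal}
\bra\Psi\Theta\ket\Psi\le\bra{\Psi_\bot}\Theta\ket{\Psi_\bot}+O(2^{-n/30}).
\end{equation}

\emph{Step 4: average over $\Gamma$.}
For $g\in\Gamma$, let $\hat g$ be the unitary on a tag register that fixes $\ket\bot$ and acts as $g$ on the first entry of $\ket{j,y}$. Since $g$ commutes with $\rho_0$, there is a unitary $g'$ on the purifying register such that $(g\otimes g')\ket\Phi=\ket\Phi$. As $g$ fixes $\ket*$, the operator $g\otimes g'$ fixes $\ket*\ket{u_*}$ and $\sum_{j=0}^r\ket j\ket{u_j}$ separately. Therefore $\hat g^{\otimes K}\otimes(g')^{\otimes m}$ fixes $\ket{\Psi_\bot}$.

This unitary does not act on the examples, and $\Theta$ does not act on the purifying registers. Averaging over $g$ gives
\[
\bra{\Psi_\bot}\Theta\ket{\Psi_\bot}\le\big\|\Ex_g\big[(\hat gC\hat g^\dagger)^{\otimes d}\big]\big\| .
\]
Here $\hat gC\hat g^\dagger=\frac12(I+\phi_g\otimes I_y)$, where $\phi_g\otimes I_y$ vanishes on $\ket\bot$. Expanding the tensor power and applying Claim~\ref{cl:twirl}, we bound the norm by
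\[
2^{-d}\sum_{t=0}^d\binom dt\big\|\Ex_g[\phi_g^{\otimes t}]\big\|
\le\Big(1-\frac{\sin^2\alpha}4\Big)^d+2^{1-r}
\le e^{-\kappa^2/(64r)}+2^{1-r}.
\]
For $\kappa\ge1$ we have $r\le2\kappa$, and this is at most $3e^{-\kappa/128}$. For $\kappa<1$ the claim is trivial. Finally $\kappa\le\sqrt n$, so the error term in Eq.~\eqref{eq:ideal} is also $O(e^{-\kappa/128})$.
\end{proof}

\paragraph{Open questions.}
(i) Our lower bound is for black-box boosters. Can parities be learned in polynomial time, under all distributions, from quantum examples with a constant rate of malicious noise? (ii) What is the optimal exponent when $\gamma$ is small and $\eta$ lies between $\gamma\sqrt\eps$ and $\sqrt\eps$? (iii) Classical examples are mixed states of high rank. How does the probability in Theorem~\ref{thm:recovery}(a) depend on the rank of the clean state? (iv) Can the Fourier transform over the symmetric group be replaced by swap tests, which would be easier to run on small devices?

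\end{document}
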